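# SNAPPING IN THE HATANO–NELSON RING: how often, and how late, eigenvalues leave the real axis again

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hatano–Nelson ring with $N$ sites, fixed asymmetry $h>0$ and site energies $tv_k$, where the $v_k$ are independent and uniform on $[-1,1]$. At any fixed $t>e^{h+1}$ the spectrum is known to be real with probability tending to one. We follow a single sample as $t$ increases. In every bounded interval of such $t$, eigenvalues nevertheless leave the real axis of order $N^2$ times, the largest order that algebra permits. We find the limiting density of these events in the region where the Lyapunov exponent exceeds $h$. The spectrum becomes real for good only at a disorder $T_N$ of order $N$, and $\mathbb P(T_N\le\xi N)\to\exp(-h/2\xi^2)$.

> *Naturam expelles furca, tamen usque recurret.*
> Horace, *Epistles* I.10

## 1. Introduction

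Hatano and Nelson [1] modelled the pinning of flux lines by a particle hopping asymmetrically in a random potential. On a ring of $N$ sites their Hamiltonian is
$$(H(t)\psi)_k=e^h\psi_{k+1}+e^{-h}\psi_{k-1}+tv_k\psi_k. \tag{1.1}$$
Throughout, $h>0$ is fixed and the $v_k$ are independent and uniform on $[-1,1]$. At $t=0$ the eigenvalues lie on an ellipse.

In Section 6 of their paper on hermitean reduction, Feinberg and Zee [2] follow these eigenvalues as the disorder grows. Conjugate eigenvalues attract and "snap" onto the real axis. There they repel earlier arrivals, and for infinite disorder all are real. It is tempting to strengthen this picture by saying that each pair snaps once, or at least that the process ends at a disorder independent of $N$. We determine how far both statements are from the truth.

Later work concerns fixed disorder. Let $\gamma(E,t)$ be the Lyapunov exponent of the chain with $h=0$. The complex eigenvalues gather on the curve $\gamma=h$ [3,4]. The closest result to ours is that of Goldsheid and Sodin [5]. They prove that, for fixed $t$ and $\epsilon>0$, all eigenvalues originating in the region $\gamma\ge h+\epsilon$ are real with probability tending to one. Their result even holds simultaneously for all $h$. Since $\gamma\ge\log t-1$, it covers the whole spectrum when $t>e^{h+1}$. We shall see that it cannot hold simultaneously for all $t$ in any interval.

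Call a real point $(E_0,t_0)$ a **departure** if $E_0$ is a limit of non-real eigenvalues of $H(t)$ as $t\downarrow t_0$. Let $U_N(R)$ count the departures in a set $R$. Almost surely there are at most $N(N-1)$ in all (Section 2).

On the infinite chain with $h=0$, let $\theta$ be the value that $v_0$ would need in order to make $E$ an eigenvalue. Let $w$ be the velocity $dE/dt$ of that eigenvalue. Precise definitions are in (2.7). With $(\tilde\theta,\tilde w)$ an independent copy of $(\theta,w)$, put
$$\Gamma(E,t)=\frac1{4t^2}\,\mathbb E\big[\,|w-\tilde w|\;\mathbf 1\{|\theta|<1,\ |\tilde\theta|<1\}\big]. \tag{1.2}$$

**Theorem 1.** *Let $R$ be a compact rectangle with non-empty interior on which $t>0$ and $\gamma>h$. Then, in probability,*
$$\frac{U_N(R)}{N^2}\longrightarrow\int_R\frac{h\,\Gamma(E,t)}{4\gamma(E,t)}\,dE\,dt. \tag{1.3}$$
*The integrand is strictly positive where $|E|<2+t$. In particular, if $e^{h+1}<a<b$, the number of departures with $a\le t\le b$, divided by $N^2$, tends in probability to a positive constant.*

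**Theorem 2.** *Let $T_N$ be the supremum of those $t$ for which $H(t)$ has a non-real eigenvalue. For every $\xi>0$,*
$$\lim_{N\to\infty}\mathbb P(T_N\le\xi N)=\exp\Big(-\frac h{2\xi^2}\Big). \tag{1.4}$$

These results are consistent with [5] because the excursions from the real axis are extremely brief. They occur when two localized levels on roughly opposite sides of the ring cross.

Individual re-entrant transitions are known in deterministic rings [6], and level crossings have been studied for Gaussian pencils [7]. Resonant pairs of localized states go back to Mott [8], and exceptional parameters for localization appear in [9]. We borrow Kac's counting formula [10], and the use of an exponentially fine grid from [5].

Section 2 collects the formalism. Section 3 reduces departures to crossings of hermitean levels, and Section 4 counts them, proving Theorem 1. Section 5 proves Theorem 2. An appendix illustrates the mechanism with a $2\times2$ matrix.

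## 2. Preliminary Formalism

"With high probability" means with probability tending to one. A quantity is *negligible* if it is $O(e^{-N^c})$ for some fixed $c>0$. The constants $c,C$ do not depend on $N$, which is always large.

### 2.1 Reduction to two sites

Let $J=J(t)$ be (1.1) with $h=0$, and let $V=\operatorname{diag}(v_k)$. For an arc $I$ of the ring, $J_I$ is the restriction of $J$ to $I$. Put $P_I=\det(E-J_I)$, with $P_\emptyset=1$.

In the expansion of $\det(E-H)$, only the two permutations that wind around the ring depend on $h$. This gives the standard identity
$$D(E,t):=\det(E-H)=\det(E-J)-(2\cosh Nh-2). \tag{2.1}$$
A departure satisfies $D=\partial_ED=0$. It is thus a critical point of $\det(E-J)$, so $|E|\le2+t$ for $t>0$.

When the $v_k$ are distinct, Gershgorin's theorem shows that $D$ has simple real roots for large $t$. As $D$ is monic in $E$, the polynomials $D$ and $\partial_ED$ are coprime. Bézout's theorem then gives the bound $N(N-1)$.

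Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $J$. We call the intervals $[\lambda_{2k+1},\lambda_{2k}]$ *positive gaps*, since $\det(E-J)\ge0$ on them. The polynomial $D$ has one root above $\lambda_1$ and, for even $N$, one below $\lambda_N$. It has two, counting multiplicity, in each positive gap where $\max D\ge0$. Hence
$$\text{if $H$ has a non-real eigenvalue, then $D<0$ throughout some positive gap.} \tag{2.2}$$

Remove two sites $i$ and $j=i+d$ (mod $N$), where $0<d<N$. Two arcs remain, of lengths $d-1$ and $N-d-1$. Call their determinants $P$ and $Q$. If $PQ\ne0$, the Schur complement of $E-J$ on $\{i,j\}$ is
$$S=\begin{pmatrix}a_i&-b\\-b&a_j\end{pmatrix},\qquad a_i=E-tv_i-\Sigma_i,\qquad b=\frac1P+\frac1Q.$$
Here $\Sigma_i$ is the sum of the diagonal entries of the arc resolvents at the neighbours of $i$. Neither $\Sigma_i$ nor $\Sigma_j$ depends on $v_i,v_j$. Since $\det(E-J)=PQ\det S$, (2.1) becomes
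$$D=PQ\,(a_ia_j-B),\qquad B=\frac1{P^2}+\frac1{Q^2}+\frac{2\cosh Nh}{PQ}. \tag{2.3}$$
From $P^2Q^2B=(P+e^{Nh}Q)(P+e^{-Nh}Q)$ we obtain
$$B<0\iff PQ<0\ \text{ and }\ \big|\log|P/Q|\big|<Nh. \tag{2.4}$$
For $B\le0$ the last inequality is replaced by a weak one.

Let $\psi^i$ equal $1$ at $i$, vanish at $j$, and solve $(E-J)\psi^i=0$ on both arcs. Define $\psi^j$ likewise, and let $\Psi$ be the matrix with these two columns. Then $(E-J)\Psi$ equals $S$ in rows $i,j$ and vanishes elsewhere. Moreover,
$$\partial_ES=\Psi^T\Psi,\qquad \partial_tS=-\Psi^TV\Psi. \tag{2.5}$$
Therefore $a_i':=\partial_Ea_i\ge1$, and the velocity $w_i:=-\partial_ta_i/a_i'$ lies in $[-1,1]$.

### 2.2 The hermitean chain

We quote one probabilistic estimate, the generalized Wegner–Minami bound [11, Corollary 2.4]. For fixed $t>0$ and an interval $A$, the matrix $J$, or any one $J_I$, satisfies
$$\mathbb P(\text{at least $n$ eigenvalues in }A)\le\frac1{n!}\Big(\frac{N|A|}{2t}\Big)^n. \tag{2.6}$$
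Write $P_n=P_{[1,n]}$ and $g_n=(E-J_{[1,n]})^{-1}_{11}$.

**Lemma 1.** *(a) The limit $\gamma=\lim n^{-1}\mathbb E\log|P_n|$ exists for $t>0$, is continuous, and is at least $\log t-1$. For each $\epsilon>0$, locally uniformly in $(E,t)$,*
$$\mathbb P\big(\,|\log|P_n|-n\gamma|>\epsilon N\big)\le Ce^{-cN},\qquad 0\le n\le N.$$

*(b) Where $\gamma>0$, the triple $(g_n,\partial_Eg_n,\partial_tg_n)$ converges almost surely to a limit $(g,g_E,g_t)$. The error is at most $Ce^{-cn}$ outside an event of probability $Ce^{-cn}$, with locally uniform constants.*

*Proof.* A diagonal resolvent entry has the form $G_{kk}=1/(\text{const}-tv_k)$, so $\mathbb P(|G_{kk}|>M)\le1/(tM)$.

Let $F_n=\mathbb E\log|P_n|$. Splitting a chain at one site gives
$$F_{n+m+1}=F_n+F_m+\mathbb E\log|E-tv-G-G'|,$$
where $G,G'$ are diagonal resolvent entries independent of $v$ (zero for an empty piece). The last term lies between $\log t-1$ and $C$. Thus $F_n=n\gamma+O(1)$ locally uniformly, and $\gamma\ge\log t-1$.

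As a function of a single $v_k$, $\log|P_n|$ is a constant plus $\log|v_k-y|$ for some real $y$. After centring, this variable $Z$ satisfies $\mathbb Ee^{|Z|/2}\le C$ uniformly in $y$. By Jensen's inequality, the martingale differences of $\log|P_n|$ satisfy the same conditional bound. Their conditional moment generating functions are therefore at most $e^{C\lambda^2}$ for $|\lambda|\le1/4$. Chernoff's inequality gives the deviation bound. These tail bounds also make each $F_n$ continuous, by uniform integrability, so $\gamma$ is continuous.

For (b), use $g_{n+1}-g_n=1/(P_nP_{n+1})$. Both first derivatives of $\log|P_n|$ are bounded by $\sum_k|G_{kk}|$. By (a) and the tail bound on $G_{kk}$, the increment and its first derivatives are at most $Ce^{-cn}$ outside an event of probability $Ce^{-cn}$. Now sum over $n$. ∎

The entries of the transfer matrix are, up to sign, arc determinants, so $\gamma$ is the usual Lyapunov exponent. Let $(\Sigma,\Sigma_E,\Sigma_t)$ be the sum of two independent copies of $(g,g_E,g_t)$, one for each half-line. The variables in (1.2) are
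$$\theta=\frac{E-\Sigma}t,\qquad w=\frac{\theta+\Sigma_t}{1-\Sigma_E}. \tag{2.7}$$

**Lemma 2.** *Consider points at which $\gamma>0$. The variables $\theta$ and $w$ have no atoms. If $t\ne t'$, then $\theta(E,t)\ne\theta(E',t')$ almost surely. If $|E|<2+t$, then $\mathbb P(|\theta|<1)>0$ and $\Gamma>0$. Otherwise $\Gamma=0$.*

*Proof.* Let hats refer to the half-line starting at site 2. Then
$$g=\frac1{E-tv_1-\hat g},\qquad -g_E=g^2(1-\hat g_E),\qquad tg_t=-g+g^2(E-\hat g+t\hat g_t).$$
Fix all variables except $v_1$. Then $\theta$ is a rational function of $v_1$ with one pole, of residue $t^{-2}$. Also
$$tw=\frac{C_1-2g+C_2g^2}{C_3+C_4g^2},\qquad C_3\ge1,$$
which is not constant in $g$. This proves the first two assertions.

The support of $g$ in $\mathbb R\cup\{\infty\}$ is mapped into itself by every map $g\mapsto1/(E-tv-g)$ with $|v|\le1$. If $|E|<2+t$, one of these maps is conjugate to an irrational rotation. Then $g$, and hence $\theta$, has full support. Since $w$ has no atoms, $\Gamma>0$. If $|E|\ge2+t$, induction gives $|g_n|\le1$, so $|\theta|\ge1$. ∎

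## 3. Reduction to Crossings of Hermitean Levels

Write $x=(E,t)$. Choose rectangles $R^-\subset R\subset R^+$, each in the interior of the next, and $0<\epsilon<h/10$. We work in a compact neighbourhood of $R^+$ on which $t>0$ and $\gamma\ge h+10\epsilon$. Set
$$K=N^{40},\qquad\tau=K^{-3},\qquad r=K^{-12},\qquad\eta=K^{-30}.$$

A pair $\{i,j\}$ is *separated* at $x$ if $E$ is at distance at least $N^{-10}$ from the spectra of its two arcs. Within distance $1/K$ of such a point, the arc resolvents have norm at most $2N^{10}$. There $K$ bounds $\|\Psi\|$ and the first and second derivatives of $a_i$, $a_j$, $\log|P|$ and $\log|Q|$.

Let $\Delta$ be the Jacobian of the map $a=(a_i,a_j)$. Thus $|\Delta|=a_i'a_j'|w_i-w_j|$.

### 3.1 Three properties of a typical sample

With high probability, the following hold at all points $x$ simultaneously.

**(G1)** If $E$ is at distance at least $e^{-\sqrt N}$ from the spectrum of an arc $I$, then $|\log|P_I|-|I|\gamma|\le\epsilon N$. If it is that far from the spectrum of $J$, then $|\det(E-J)|>e^{Nh}$.

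**(G2)** $J$ has at most two eigenvalues within $N^{-4}$ of $E$.

**(G3)** If a pair is separated and $|a_i|,|a_j|\le\tau^2$, then $|\Delta|\ge\tau$.

For (G1), apply Lemma 1(a), with $\epsilon/2$, to all arcs on a grid of mesh $e^{-2\sqrt N}$. For the ring, use also $\det(E-J)=P_{[2,N]}(\text{const}-tv_1)$. The last factor has modulus below $e^{-\epsilon N}$ with probability $O(e^{-\epsilon N})$. Eigenvalues are 1-Lipschitz in $t$, so moving to the nearest grid point changes the logarithms by $O(Ne^{-\sqrt N})$.

For (G2), apply (2.6) with $n=3$ on a grid of mesh $N^{-4}$. The failure probability is $O(N^8N^{-9})$.

For (G3) we follow the usual proof of Sard's theorem. Write $a_i=t(\theta_i-v_i)$ and $\Theta=(\theta_i,\theta_j)$. Fix all variables except $v_i,v_j$, which fixes $\Theta$. At a point violating (G3), we have $|\det\Theta'|\le C\tau$, and $(v_i,v_j)$ is within $C\tau^2$ of $\Theta(x)$.

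Cover the set of separated points satisfying $|\det\Theta'|\le C\tau$ by $C\tau^{-2}$ discs of radius $\tau$ centred in that set. Since $\|\Theta'\|\ge1/t$, the smaller singular value at each centre is $O(\tau)$. The $C\tau^2$-neighbourhood of the image of a disc therefore fits in a rectangle with sides $CK\tau$ and $CK\tau^2$. The total area is $O(K^2\tau)=O(1/K)$. Summing over pairs proves (G3).

For the rest of this section we assume (G1)–(G3).

### 3.2 A single crossing

Call $x_0$ a *near-crossing* of a pair if the pair is separated there and
$$|a_i|,|a_j|\le\eta,\qquad P^{-2}+Q^{-2}+e^{Nh}|PQ|^{-1}\le e^{-N^{1/3}}.$$
Its *box* is the set $|t-t_0|\le r$, $|E-E_0|\le3r$. In the box, $P$, $Q$, $a_i'$, $a_j'$ and $\Delta$ vary by factors $1+o(1)$. Both $b$ and $B$ are negligible there, together with their first two derivatives. Define
$$Y_{ij}(x)=\frac{|w_i-w_j|}{4\eta^2}\,\mathbf 1\{|a_i|\le\eta,\ |a_j|\le\eta\}. \tag{3.1}$$

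**Lemma 3.** *(a) The box contains exactly one zero $x_*$ of $a$. Within the box, $Y_{ij}$ vanishes beyond distance $CK^4\eta$ from $x_*$, and its integral is $(1+o(1))/(a_i'a_j')$.*

*(b) The box contains at most one departure, and any such departure is at negligible distance from $x_*$. There is one if $B<0$ throughout the box, and none if $B>0$ throughout.*

*Proof.* By (G3), the inverse of the derivative of $a$ at $x_0$ has norm $O(K^4)$. The derivative varies by $O(Kr)$ over the box. By the quantitative inverse function theorem,
$$|x-y|\le CK^4|a(x)-a(y)| \tag{3.2}$$
on the box, and the image contains a disc of radius $crK^{-4}\gg\eta$ about $a(x_0)$. Changing variables from $x$ to $a$ proves (a).

For (b), put $\chi=a_ia_j-B$. In the box $|a|=O(Kr)$, so
$$\chi_{EE}\ge1,\qquad\det\operatorname{Hess}\chi=-\Delta^2+O(K^4r)<0.$$
For each $t$, the functions $a_i,a_j$ have unique zeros $E_i(t),E_j(t)$. These are 1-Lipschitz and lie within $r+\eta$ of $E_0$. At these zeros $\chi$ is negligible, while $\chi\ge r^2/2$ at $E_0\pm3r$. So $\mu(t)=\min_E\chi$ is attained in the interior, and
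$$\mu''=\frac{\det\operatorname{Hess}\chi}{\chi_{EE}}<0.$$

By (2.3), multiple real roots of $D$ occur in the box exactly at the zeros of $\mu$, and they are double. At nearby times the two roots are non-real exactly when $\mu>0$. A departure is thus a zero after which $\mu$ becomes positive. A strictly concave function has at most one such zero.

By (3.2), $|E_i(t)-E_j(t)|\ge cK^{-5}|t-t_*|$. Evaluating $\chi$ midway between these two points gives
$$\mu(t)\le-cK^{-10}(t-t_*)^2+\sup|B|.$$
Hence $\mu<0$ unless $t-t_*$ is negligible. At a root of $\chi$ we also have $|E-E_i(t)|\,|E-E_j(t)|\le|B|$. This locates the departure.

If $B<0$ throughout, then $\mu(t_*)>0$, because $a_ia_j\ge0$ at time $t_*$. So a departure exists. If $B>0$ throughout, then $\mu(t)\le\chi(E_i(t),t)<0$ for all $t$. ∎

The proof also shows that the two eigenvalues return to the real axis after a negligible time.

### 3.3 Sharing a departure among pairs of sites

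Many pairs of sites can see the same departure, so we assign weights to them.

At a departure, $E$ maximizes $\det(E-J)$ over a positive gap, and the maximum is below $e^{Nh}$. By (G1), the gap has length at most $4e^{-\sqrt N}$. Let $\phi_1,\phi_2$ be real orthonormal eigenvectors of $J$ for its endpoints. By (G2), no other eigenvalue is within $N^{-4}$ of $E$.

Let $\Phi$ be the $2\times2$ matrix formed by rows $i,j$ of $(\phi_1,\phi_2)$. Put $p_{ij}=(\det\Phi)^2$. The Cauchy–Binet formula gives
$$\sum_{i<j}p_{ij}=1. \tag{3.3}$$

**Lemma 4.** *(a) If $p_{ij}\ge N^{-3}$, the departure is a near-crossing of $\{i,j\}$.*

*(b) If the departure lies in the box of a near-crossing of $\{i,j\}$, then $p_{ij}=(1+o(1))/(a_i'a_j')$.*

*Proof.* (a) We have $\|\Phi^{-1}\|\le N^{3/2}$. Suppose one of the two arcs has a unit eigenvector $f$ with eigenvalue within $N^{-10}$ of $E$. Extend $f$ by zero. Then $(E-J)f=y+O(N^{-10})$, with $y$ supported on $\{i,j\}$.

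Taking inner products with $\phi_1,\phi_2$ gives $\|y\|=O(N^{-17/2})$. So $f$ is within $O(N^{-9/2})$ of their span. Since $f_i=f_j=0$, its coefficients along $\phi_1,\phi_2$ are $O(N^{-3})$. This contradicts $\|f\|=1$. Hence the pair is separated.

Next, $S\Phi=\Psi^T(E-J)(\phi_1,\phi_2)$. Therefore $a_i$, $a_j$ and $b$ are $O(K^2e^{-\sqrt N})$. By (G1),
$$|PQ|\ge e^{N(h+\epsilon)}. \tag{3.4}$$
One of $1/P,1/Q$ is thus exponentially small, and the bound on $b$ controls the other.

(b) By Lemma 3(b), $S$ is negligible at the departure. So, up to negligible errors, $\Psi=(\phi_1,\phi_2)M$ for a $2\times2$ matrix $M$ with $\Phi M=1$. It follows that $p_{ij}\det(\Psi^T\Psi)=1+o(1)$. By (2.5), this Gram determinant is $a_i'a_j'-(\partial_Eb)^2$, and $\partial_Eb$ is negligible. ∎

Now introduce the Kac-type count
$$X(R,\beta)=\sum_{i<j}\int_R\mathbf 1\{|2d-N|\gamma\le\beta N\}\,\mathbf 1\{PQ<0\}\,Y_{ij}\,dx.$$
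Let $X^{\rm sep}$ be the same expression restricted to points where the pair is separated. We claim that
$$(1-o(1))\,X^{\rm sep}(R^-,h-3\epsilon)\le U_N(R)\le(1+o(1))\,X(R^+,h+3\epsilon). \tag{3.5}$$

For the upper bound, take a departure in $R$. The pairs with $p_{ij}\ge N^{-3}$ carry total weight at least $1-1/N$. For each of them the departure is a near-crossing, and $B\le0$ somewhere in its box. By (2.4) and (G1), both indicators in $X(R^+,h+3\epsilon)$ equal one on the box. The box therefore contributes $(1+o(1))p_{ij}$. By Lemma 3, different departures use disjoint parts of the support of $Y_{ij}$. Summation gives the upper bound.

For the lower bound, take a point where an integrand of $X^{\rm sep}(R^-,h-3\epsilon)$ is non-zero. By (G1), we have (3.4) and $|\log|P/Q||\le(h-\epsilon)N$. So the point is a near-crossing, and $B<0$ on its box. Assign the point to the departure in that box, which lies in $R$ and within distance $CK^4\eta$.

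For a given pair, all points assigned to one departure lie in the box of any one of them. They contribute at most $(1+o(1))p_{ij}$. Summing with (3.3) proves the claim.

## 4. The Density of Departures

Averaging over $v_i,v_j$ alone gives
$$\mathbb E\,[\,Y_{ij}(x)\mid v_k,\ k\ne i,j\,]\le\frac1{2t^2}. \tag{4.1}$$
Separation does not depend on $v_i,v_j$, and by (2.6) it fails with probability $O(N^{-9})$. Hence $\mathbb E(X-X^{\rm sep})\to0$.

It remains to prove that, for $0<\beta<\min_R\gamma$,
$$\frac{X(R,\beta)}{N^2}\longrightarrow\int_R\frac{\beta\,\Gamma}{4\gamma}\,dx\quad\text{in probability}. \tag{4.2}$$
Theorem 1 then follows from (3.5) and Lemma 2, on letting $\epsilon\to0$ and $R^\pm\to R$.

### 4.1 Counting without regard to sign

For the pairs counted in $X$, both arcs have length at least $cN$. Let $L=\lfloor N^{1/4}\rfloor$. Define $Y^L_{ij}$ by (3.1), but compute $a_i$ and $a_j$ using only the windows of radius $L$ about $i$ and $j$.

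By Lemma 1(b), at a fixed $x$ this changes $\Sigma_i,\Sigma_j$ and their first derivatives negligibly, outside an event of negligible probability. These quantities do not involve $v_i,v_j$, and $1/\eta$ is a power of $N$. So $\mathbb E|Y_{ij}-Y_{ij}^L|$ is negligible, uniformly on $R$. We may therefore use $Y^L$ in $X$.

Let $\sigma_{ij}=\operatorname{sign}(PQ)$. Substituting $\mathbf 1\{PQ<0\}=(1-\sigma_{ij})/2$ splits the count as $(X_0-X_1)/2$, where $X_1$ carries the signs.

The indicator in $Y^L$ confines $v_i$ to within $\eta/t$ of $(E-\Sigma_i)/t$, and likewise $v_j$. Integrating over these two variables and using Lemmas 1(b) and 2, we find $\mathbb EY^L_{ij}(x)\to\Gamma(x)$. The bound (4.1) holds for $Y^L$ too. The number of pairs counted at $x$ is $(1+o(1))\beta N^2/(2\gamma)$. By dominated convergence,
$$\frac{\mathbb EX_0}{N^2}\longrightarrow\int_R\frac{\beta\,\Gamma}{2\gamma}\,dx.$$

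Prescribing the values of the truncated $a_i,a_j$ gives two polynomial equations in $(E,t)$ of degree at most $2L+1$. Since $|w_i-w_j|\le|\Delta|$, the area formula and Bézout's theorem give the deterministic bound $\int_RY^L_{ij}\le(2L+1)^2$.

There are $O(N^3L)$ choices of two pairs with overlapping windows. Their total contribution to $\mathbb EX_0^2$ or $\mathbb EX_1^2$ is thus $O(N^3L^3)=o(N^4)$. Terms of $X_0$ with disjoint windows are independent, so $\operatorname{Var}X_0=o(N^4)$.

### 4.2 The signs cancel

To finish the proof of (4.2), we show that $\mathbb EX_1^2=o(N^4)$.

Take two pairs with disjoint windows, and write $\sigma=\sigma_{ij}(x)$ and $\sigma'=\sigma_{kl}(x')$. Some arc $\Lambda$ of length at least $N/5$ misses all four windows. The factors $Y^L$ depend only on sites outside $\Lambda$. Also, $\mathbb EY^L(x)\to0$ when $|E|\ge2+t$. By dominated convergence, it therefore suffices to prove that, for fixed $x,x'$ with $t\ne t'$ and $|E|<2+t$,
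$$\mathbb E\,[\,\sigma\sigma'\mid v_q,\ q\notin\Lambda\,]\longrightarrow0, \tag{4.3}$$
uniformly in the pairs and in almost every conditioning.

Fix $m$. Mark $2m+1$ sites of $\Lambda$, with $n=\lfloor N/20m\rfloor$ unmarked sites between consecutive marks. Let $u_1,\dots,u_{2m+1}$ be the values of $v$ at the marks.

In the arc of $\{i,j\}$ that contains $\Lambda$, take the Schur complement on the marked sites. It is tridiagonal. Its diagonal entries are $t(\vartheta_q-u_q)$, where the $\vartheta_q$ do not depend on the marked values. Its off-diagonal entries are distributed as $-1/P_n$, so they tend to zero in probability.

Since the $u_q$ have bounded density, this matrix is strictly diagonally dominant with conditional probability $1-o(1)$. In that case
$$\sigma=\sigma_0\prod_q\operatorname{sign}(\vartheta_q-u_q),$$
where $\sigma_0$ does not depend on the marked values. The same holds for $\sigma'$, with thresholds $\vartheta'_q$. Define the continuous function
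$$\kappa(\vartheta,\vartheta')=\Big|\frac12\int_{-1}^1\operatorname{sign}(\vartheta-u)\operatorname{sign}(\vartheta'-u)\,du\Big|\le1.$$
Averaging over the marked values bounds the modulus of the expectation in (4.3) by
$$\mathbb E\prod_{q\text{ even}}\kappa(\vartheta_q,\vartheta_q')+o(1).$$

These $m$ factors depend on disjoint parts of $\Lambda$. By Lemma 1(b), the bound tends to $[\mathbb E\,\kappa(\theta(x),\theta(x'))]^m$. Now $\kappa<1$ whenever $|\vartheta|<1$ and $\vartheta'\ne\vartheta$. By Lemma 2, the quantity in brackets is less than one. Letting $m\to\infty$ proves (4.3), and Theorem 1 follows. ∎

**A consequence.** Build all the rings from one infinite sequence $v_1,v_2,\dots$. For each $N$, the set of $t$ with non-real spectrum is open. By Theorem 1, almost surely it meets each rational interval in $(e^{h+1},\infty)$ for infinitely many $N$. Baire's theorem then gives a dense $G_\delta$ set of $t>e^{h+1}$ at which the spectrum is non-real for infinitely many $N$.

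## 5. Level Dynamics at Strong Disorder: the Last Departure

Fix $\xi>0$ and put $s_0=1/(\xi N)$. We use the scaled variables $s=1/t\le s_0$ and $z=E/t$. In this section, eigenvalues are scaled unless we say otherwise.

### 5.1 Where the levels can be

Define
$$\delta_k=\min_\pm|v_k-v_{k\pm1}|,\qquad r_k=\frac{20s_0^2}{s_0+\delta_k},\qquad A_k=[v_k-r_k,\,v_k+r_k].$$
Thus $cN^{-2}\le r_k\le20s_0$.

Let $\phi$ be an eigenvector of $J$ or of an arc, extended by zero, with eigenvalue $z$. Normalize it by $\phi_k=1=\max|\phi|$, and call $k$ its *peak*. The eigenvalue equation gives
$$|z-v_k|\le s(|\phi_{k-1}|+|\phi_{k+1}|),\qquad|\phi_l|\le\frac{2s}{|z-v_l|}. \tag{5.1}$$
So $|z-v_k|\le2s_0$. If $\delta_k\ge4s_0$, it follows further that $|z-v_k|\le8s_0^2/\delta_k$. In either case
$$|z-v_k|\le r_k/2. \tag{5.2}$$

The following hold with high probability.

**(F1)** Any two of the $v_k$ differ by at least $N^{-5/2}$.

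**(F2)** No three consecutive sites have values in an interval of length $N^{-2/3}$.

**(F3)** No three pairwise non-adjacent sites have intervals $A_k$ with a common point.

**(F4)** For every arc $I$ and interval $A\subset[-1,1]$, the number of $k\in I$ with $v_k\in A$ is within $N^{2/3}$ of $|I||A|/2$.

Properties (F1) and (F2) are union bounds. Property (F4) follows from Hoeffding's inequality on a grid of intervals.

For (F3), let $k,l$ be non-adjacent. Given $v_k,v_l$, the probability that $|v_k-v_l|\le4r_k$ is at most $q(v_k-v_l)$, where
$$q(y)=\min(1,Cs_0^2/|y|),\qquad\int_{-2}^2q=O(s_0^2\log N). \tag{5.3}$$
With high probability, then, no two sites at distance two have intersecting intervals. Label any other offending triple so that $r_k\ge r_l\ge r_m$. Then $|v_k-v_l|\le2r_k$ and $|v_l-v_m|\le2r_l$. These events are independent given $v_k,v_l,v_m$. The expected number of such triples is $O(N^3s_0^4\log^2N)=o(1)$.

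Assume (F1)–(F4). We draw three consequences.

First, by (F1) and Gershgorin's theorem, the spectrum of $H$ is real for $s\le N^{-3}$.

Second, let $M$ be $J$ or an arc matrix, of size $n$. If $|z|\le2$ and $z$ is at distance at least $N^{-10}$ from its eigenvalues, then
$$\log|\det(E-M)|=n\big(\log t+\ell(z)\big)+O(N^{2/3}\log N),\qquad\ell(z)=\frac12\int_{-1}^1\log|z-v|\,dv. \tag{5.4}$$
Indeed, the ordered eigenvalues are within $2s$ of the ordered values $v_k$. They therefore obey (F4) up to a constant. The function $v\mapsto\log\max(|z-v|,N^{-10})$ has variation $O(\log N)$ on $[-2,2]$, and integration by parts gives (5.4).

Third, levels peaked at neighbouring sites stay apart.

**Lemma 5.** *Let $\phi$ be an eigenvector, with peak $j$, of the ring or of an arc containing $j\pm1$. Let $f$ be an eigenvector of an arc not containing $j$, with peak adjacent to $j$. Then their eigenvalues $\lambda,z$ differ by at least $s/2$.*

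*Proof.* Suppose not, and say $f$ has peak $j+1$. Then $\lambda,z,v_j,v_{j+1}$ are within $5s$ of one another. By (F2) and (5.1), $\phi_{j+2}$ and $f_{j+2}$ are $o(1)$. The two eigenvalue equations at $j+1$ give
$$|\lambda-v_{j+1}|\ge s|1+\phi_{j+2}|=(1-o(1))s,\qquad|z-v_{j+1}|=s|f_{j+2}|=o(s).$$
This is a contradiction. ∎

**Lemma 6.** *Suppose $H$ has a non-real eigenvalue at some $s\le s_0$. Then there are sites $i,j$ with $|2d-N|\le(h+o(1))N/\log N$, and a point $z\in A_i\cap A_j$ at which $PQ<0$. At this value of $s$, both $a_i$ and $a_j$ have zeros within $2N^{-10}$ of $z$.*

*Proof.* We have $s>N^{-3}$. Take the positive gap given by (2.2). By (5.4) at its midpoint, its length is at most $2N^{-10}$.

Let $j$ be the peak of an eigenvector of $J$ for an endpoint of the gap. By interlacing, the ring with $j$ removed has an eigenvalue $z$ in the gap. Let $i$ be the peak of its eigenvector. By Lemma 5, $i$ and $j$ are not adjacent. By (5.2), $z\in A_i\cap A_j$.

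Suppose one of the two arcs between $i$ and $j$ had an eigenvalue within $N^{-4}$ of $z$, with peak $k$. By Lemma 5, $k$ would be adjacent to neither $i$ nor $j$. By (5.2), $z$ would lie in $A_k$. This contradicts (F3).

Thus $PQ\ne0$ on the gap, and (5.4) applies to $P$ and $Q$. The determinant of the ring without $j$ is $PQa_i$, so $a_i$ vanishes at $z$. Interlacing for the ring without $i$ gives a zero of $a_j$ in the same gap.

At $z$ we have $0\le\det(E-J)=-PQb^2$. If $b\ne0$, this gives $PQ<0$. If $b=0$, then $P=-Q$, and again $PQ<0$. Since $D=-PQB<0$, we get $B<0$. Now (2.4) and (5.4) give the bound on $|2d-N|$. ∎

### 5.2 The responsible configurations

Consider triples $(i,i',j)$ with $i'=i\pm1$, and put $\delta=|v_i-v_{i'}|$. Call such a triple a *candidate* if
$$|2d-N|\le\frac{2hN}{\log N},\qquad|v_i-v_j|\le\frac{40s_0^2}{s_0+\delta}.$$
Lemma 6 produces a candidate. Label its pair so that $r_i\ge r_j$, and choose $i'$ so that $\delta=\delta_i$.

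Put $\omega=\log^3N$ and $\rho=100s_0^2/\delta$. A candidate is *clean* if:

**(C1)** $\omega/N\le\delta\le1/\omega$;

**(C2)** the four other sites adjacent to $\{i,i',j\}$ have values at distance at least $1/\log N$ from $v_i$;

**(C3)** for every $k\notin\{i,i',j\}$, the value $v_k$ is at distance more than $\rho+2r_k$ from both $v_i$ and $v_{i'}$.

The expected number of candidates with $\delta$ in a set $A$ is at most
$$\frac C{\log N}\int_A\frac{d\delta}{s_0+\delta}.$$
So the expected total is $O(1)$, and the expected number violating (C1) is $o(1)$.

Given the three values of a candidate satisfying (C1), condition (C2) fails with probability $O(1/\log N)$. For the four adjacent sites, (C3) follows from (C1) and (C2). For all the remaining sites together, (5.3) bounds its failure probability by $CN(\rho+s_0^2\log N)=o(1)$. Hence, with high probability, all candidates are clean.

**Lemma 7.** *For a clean candidate, put*
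$$W=[v_i-\rho,\,v_i+\rho],\qquad y=(v_i-v_{i'})(v_j-v_i),\qquad\nu=\#\{k\ne i,j:\ v_k>v_i\}.$$
*For all $s\le s_0$, the zeros of $PQ$ are at distance at least $cN^{-2}$ from $W$, and $PQ$ has sign $(-1)^\nu$ on $W$. The functions $a_i,a_j$ have unique zeros $z_i(s),z_j(s)$ in $W$. These are continuous in $s$, and uniformly for $s\le s_0$,*
$$(v_i-v_{i'})\big(z_i(s)-z_j(s)\big)=(1+o(1))s^2-y. \tag{5.5}$$

*Proof.* By (C1) and (C3), no $A_k$ with $k\ne i,j$ meets $W$. The distance bound follows from (5.2). The sign is found by letting $s\to0$.

For $z\in W$ we claim that $|\psi^i|,|\psi^j|\le1$. Otherwise one of these vectors has a peak $k\ne i,j$. The equation at $k$ gives $|z-v_k|\le2s$, so by (C1) and (C2), $k$ is not adjacent to $i$ or $j$. The proof of (5.2) then applies and gives $z\in A_k$, which is impossible.

Consequently, both vectors are $O(s\log N)$ at the four sites in (C2). This is $o(s/\delta)$. Since $\rho=o(\delta)$, the equation at $i'$ gives $\psi^i_{i'}=(1+o(1))s/(v_i-v_{i'})$. Using $\Sigma_i=\psi^i_{i-1}+\psi^i_{i+1}$, we obtain on $W$
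$$sa_i=z-v_i-\frac{(1+o(1))s^2}{v_i-v_{i'}},\qquad sa_j=z-v_j+o(s^2/\delta).$$
Both functions are strictly increasing in $z$ and change sign on $W$. The remaining assertions follow. ∎

For $0\le\alpha<\alpha'\le2$ and $0<\beta\le2h$, let $Z(\alpha,\alpha',\beta)$ count the clean candidates that have $\nu$ odd and satisfy
$$\alpha s_0^2<y\le\alpha's_0^2,\qquad|2d-N|\le\frac{\beta N}{\log N}. \tag{5.6}$$
For small fixed $\epsilon>0$, we claim that with high probability
$$Z(\epsilon,1-\epsilon,h-\epsilon)\ge1\ \Longrightarrow\ T_N>\xi N\ \Longrightarrow\ Z(0,1+\epsilon,h+\epsilon)\ge1. \tag{5.7}$$

For the second implication, take the candidate given by Lemma 6. The point $z$ and the two zeros in that lemma lie in $W$. So $\nu$ is odd, and (5.5) gives $y=(1+o(1))s^2+O(N^{-10})$. Since $N^{-3}<s\le s_0$, we have $0<y\le(1+\epsilon)s_0^2$.

For the first implication, (5.5) provides an $s<s_0$, of order $1/N$, at which $z_i=z_j$. Let $E_0$ be this common zero in unscaled energy. By (5.4), at this point
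$$\big|\log|P/Q|\big|\le(h-\epsilon+o(1))N,\qquad|P|,|Q|\ge N^{N/3}.$$
The unscaled zeros of $PQ$ are at distance at least $c/N$ from $E_0$. On the complex disc $|E-E_0|\le N^{-5}$, therefore, $P$ and $Q$ vary by factors $1+o(1)$, and $a_i'',a_j''=O(N^3)$.

On the boundary of the disc, $|a_ia_j|\ge N^{-10}/4>|B|$. By Rouché's theorem, $a_ia_j-B$ has a zero inside. On the real diameter, $a_ia_j\ge0>B$ by (2.4). That zero is thus a non-real eigenvalue of $H$, which proves (5.7).

### 5.3 The limiting law

We show that $Z(\alpha,\alpha',\beta)$ converges to a Poisson variable with mean $\beta(\alpha'-\alpha)/(2\xi^2)$.

Distinct clean candidates $(i,i',j)$ and $(k,k',l)$ share no site. To see this, suppose first that $\{k,k'\}$ meets $\{i,i',j\}$. Then (C1) and (C2) force $\{k,k'\}=\{i,i'\}$. Next (C3) forces $l=j$, and $\rho=o(\delta)$ forces $k=i$, so the candidates coincide. If instead only $l$ belongs to $\{i,i',j\}$, then $|v_k-v_l|\le2r_k$ contradicts (C3). The $m$-th factorial moment of $Z$ is therefore a sum over $m$ disjoint triples.

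Conditions (C1) and (5.6) already make a triple a candidate, and involve only its own three values. There are $(2+o(1))\beta N^2/\log N$ admissible index triples. Given $v_i$, the conditions on the other two values have probability
$$\int_{\omega/N\le|u|\le1/\omega}\frac{du}2\,\frac{(\alpha'-\alpha)s_0^2}{2|u|}=(1+o(1))\,\frac{\alpha'-\alpha}2\,s_0^2\log N.$$
This holds for $v_i$ at distance at least $2/\omega$ from $\pm1$, and it is an upper bound for all $v_i$. Before imposing (C2), (C3) and the parity of $\nu$, the sum over disjoint triples thus tends to $[\beta(\alpha'-\alpha)/\xi^2]^m$.

At a cost $o(1)$, we may require the triples to be at least three sites apart. We may also require their $m$ values $v_i$ to be at distance at least $1/\log N$ from one another and from $\pm1$. Condition on the $3m$ values of the triples.

All the triples are then clean with probability $1-o(1)$, by the estimates of Section 5.2. The only new cases in (C3) are the sites of other triples, whose values are too far away, and their neighbours, each of which fails with probability $O(\rho+s_0)$.

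For any non-empty subset of the triples, the product of the signs $(-1)^\nu$ has conditional mean $\pm(1-2p)^{N-3m}$. Here $p$ is the probability that a uniform variable exceeds an odd number of the selected values $v_i$. Both $p$ and $1-p$ are at least $1/(2\log N)$, so this mean tends to zero. Hence all $m$ numbers $\nu$ are odd with probability $2^{-m}+o(1)$.

The factorial moments therefore converge to those of the stated Poisson law. By (5.7), every limit point of $\mathbb P(T_N\le\xi N)$ lies between
$$\exp\Big(-\frac{(h+\epsilon)(1+\epsilon)}{2\xi^2}\Big)\quad\text{and}\quad\exp\Big(-\frac{(h-\epsilon)(1-2\epsilon)}{2\xi^2}\Big).$$
Letting $\epsilon\to0$ proves Theorem 2. ∎

## Appendix: Two crossing levels

This illustration is not used in the proofs. The real matrix
$$\begin{pmatrix}w_1t&b_{12}\\b_{21}&w_2t\end{pmatrix}$$
has eigenvalues
$$\tfrac12(w_1+w_2)t\pm\sqrt{\tfrac14(w_1-w_2)^2t^2+b_{12}b_{21}}.$$
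If $b_{12}b_{21}>0$, the levels repel as in a hermitean problem. If $b_{12}b_{21}<0$, they leave the real axis just before crossing and return just after. This happens however small the product is.

On the ring, each amplitude is a sum over two routes:
$$b_{12}=\frac{e^{hd}}P+\frac{e^{-h(N-d)}}Q,\qquad b_{21}=\frac{e^{-hd}}P+\frac{e^{h(N-d)}}Q.$$
Their product is the quantity $B$ of (2.3). It is negative when the two routes have opposite signs and their attenuations $|P|,|Q|$ differ by less than a factor $e^{Nh}$.

This accounts for each factor in (1.3). Levels cross at the rate $N^2\Gamma/2$ per unit area of the $(E,t)$ plane. A fraction $h/\gamma$ of the pairs are close enough to antipodal, and half of these have routes of opposite sign.
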